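\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{PAC-Bayes Bounds for Martingale Mixtures\\ Are Incomplete by Exactly One Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of uniform martingale concentration can be certified by PAC-Bayes bounds, when both the prior and the auxiliary martingales are chosen freely. Such bounds are as strong as any argument based on subgaussian moment-generating functions, and they can beat generic chaining. Nevertheless, we construct a class of martingales that obeys a uniform finite-time law of the iterated logarithm, but for which no prior certifies a rate better than $\sqrt n\ln n$. The worst-case loss of the method is exactly of order $\ln n$.
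\end{abstract}

\section{Introduction}

Guarantees in sequential learning often require control of a whole class of martingales at once. A very flexible tool for this is the PAC-Bayes inequality of Seldin et al.\ \cite{SLCSA12}, which bounds all mixtures of a family of martingales simultaneously. Balsubramani \cite{B15} gave a version that is also uniform over time, at the rate of the law of the iterated logarithm (LIL).

The flexibility comes from the fact that the family need not be the class of interest. We may invent any auxiliary martingales, and write each member of the class as a mixture of them. This recovers union bounds, is closely tied to chaining \cite{AB07}, and gives dimension-free bounds for vectors \cite{CG17}. For random signs on a fixed design, theorems of Talagrand \cite{T87} and of Bednorz and Lata{\l}a \cite{BL14} imply that some prior always gives the right answer, up to a constant.

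This manuscript asks whether the same holds for martingales. The optimality discussed in \cite{B15} concerns the individual terms of the inequality. Our question concerns the method: can every uniform martingale law be obtained from a suitable prior?

It cannot. The best prior can lose a factor of order $\ln n$ after $n$ steps, and it never loses more.

\subsection{Preliminaries}

Let $\cF$ be a class of functions from a set $\cX$ to $[-1,1]$. At each time $t$, a context $x_t\in\cX$ is chosen predictably, and then a fresh fair sign $\eps_t$ is drawn. The martingales of interest are $M_t(f)=\sum_{i\le t}\eps_if(x_i)$. Their true size is the sequential Rademacher complexity \cite{RST15},
\[
R_n(\cF)=\sup\ \E\sup_{f\in\cF}|M_n(f)|,
\]
where the first supremum is over all rules choosing each $x_t$ as a function of $\eps_1,\dots,\eps_{t-1}$.

A \emph{path} is a sequence $(x_1,\eps_1,\dots,x_n,\eps_n)$. A \emph{strategy} $h$ is any sequence of real functions $h_t(x_1,\eps_1,\dots,\eps_{t-1},x_t)$. On a given path, we identify $h$ and $f$ with the vectors $(h_t)$ and $(f(x_t))$ in $\RR^n$. A strategy defines a martingale with $M_n(h)=\ip h\eps$ and conditional variance $V_n(h)=|h|^2$, where $|\cdot|$ is the Euclidean norm.\footnote{All strategies, priors and suprema are assumed measurable. The class that we construct is countable and has a countable domain.} Unadorned letters $C$ and $c_0$ denote positive universal constants, which may change between occurrences.

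Fix a prior $\pi$ over strategies. For bounded increments and sufficiently large variance, the inequality of \cite{B15} has the form
\[
|\E_\rho M_t|\le C\sqrt{\E_\rho V_t\,\big(\KL(\rho\|\pi)+\ln\ln\E_\rho V_t+\ln(2/\delta)\big)}
\]
for all $t$ and all posteriors $\rho$, with probability $1-\delta$. To bound $M_n(f)$, one chooses a posterior whose mean approximates $f$ on the observed path, and pays for the remainder in $\ell_1$. We favor the method by dropping the boundedness requirement and the iterated logarithm, and define
\[
\mathrm{cost}(f,\rho)=\sqrt{\E_\rho V_n\,\big(1+\KL(\rho\|\pi)\big)}+\|f-\E_\rho h\|_1,
\qquad
P_n(\cF)=\inf_\pi\ \sup_{\text{path},\,f\in\cF}\ \inf_\rho\ \mathrm{cost}(f,\rho).
\]
The prior may depend on $\cF$ and $n$, and the posterior may depend on the entire path. Our main result compares $P_n$ with $R_n$.

\begin{thm}[Incompleteness of Martingale Mixtures]
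\label{thm:main}
There is a countable class $\cF^\star$ with the following two properties.
\begin{enumerate}
\item[(a)] $R_n(\cF^\star)\le C\sqrt n$ for all $n$. Moreover, for any predictable contexts and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{f\in\cF^\star}|M_t(f)|\le C\sqrt{t\,\big(\ln\ln(3t)+\ln(2/\delta)\big)}\qquad\text{for all }t\ge1 .
\]
\item[(b)] $P_n(\cF^\star)\ge c_0\sqrt n\,\ln n$ for all large $n$.
\end{enumerate}
No larger gap is possible: every class $\cF$ satisfies
\begin{equation}
\label{eq:sandwich}
\tfrac16R_n(\cF)\le P_n(\cF)\le C\,R_n(\cF)\ln(2n).
\end{equation}
\end{thm}

(The failure in (b) is not confined to rare paths. For each large $n$, we exhibit a law for the contexts under which every prior fails with probability at least $1/2$.)

The substance of the theorem is the construction of $\cF^\star$. We prove \eqref{eq:sandwich} directly, although an upper bound of the same order on entropy integrals is implicit in \cite{BDR21,RST15}.

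\subsection{Discussion}

The scope of Theorem \ref{thm:main} is easiest to see through a dual description of $P_n$. Consider a random path and a random vector $y\in[-1,1]^n$, with any joint law. Call $y$ a \emph{surrogate noise} if
\begin{equation}
\label{eq:mgf}
\E\exp\Big(\ip hy-\tfrac12|h|^2\Big)\le2\qquad\text{for every strategy }h .
\end{equation}
The signs themselves qualify, by the usual exponential supermartingale. Let $S_n(\cF)$ be the supremum of $\E\sup_f|\ip fy|$ over all surrogate noises, so that $R_n\le S_n$.

\begin{thm}
\label{thm:dual}
Every class satisfies $S_n\le6P_n$. If $\cX$ is finite, then also $P_n\le10S_n$. Both inequalities hold if the contexts in both definitions are restricted to a given finite set of sequences.
\end{thm}

So on finite domains, a single PAC-Bayes bound matches anything that can be deduced from \eqref{eq:mgf} and boundedness, by any combination of union bounds, convex hulls and chaining. We prove Theorem \ref{thm:main}(b) by bounding $S_n$ from below, so it rules out all of those arguments together. This contrasts with the following fixed-design result.

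\begin{thm}[Restatement from \cite{BL14,T87}]
\label{thm:fixed}
Let $T\subset\RR^n$ be bounded, with $0\in T=-T$. If a random $y\in[-1,1]^n$ satisfies \eqref{eq:mgf} for all deterministic $h\in\RR^n$, then $\E\sup_{v\in T}\ip vy\le C\,\E\sup_{v\in T}\ip v\eps$.
\end{thm}

Here \cite{BL14} splits $T$ into a part bounded in $\ell_1$ and a part of small Gaussian width, and \cite{T87} controls subgaussian processes on the second part. By Theorems \ref{thm:dual} and \ref{thm:fixed}, PAC-Bayes loses only a constant when the contexts are fixed in advance. Theorem \ref{thm:main} shows that Theorem \ref{thm:fixed} has no martingale analogue.

The closest work on martingales is that of Block, Dagan and Rakhlin \cite{BDR21}, who bound $R_n$ by sequential majorizing measures. In our normalization, with one measure $\mu$ on strategies serving all paths, their functional becomes
\[
\Gamma_n(\cF)=\inf_{\mu,\,r_0\ge0}\ \sup_{\text{path},\,f}\Big\{r_0\sqrt n+\int_{r_0}^\infty\sqrt{-\ln\mu\{h:|h-f|\le r\}}\;dr\Big\}.
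\]
A lower bound on $\Gamma_n$ would not give Theorem \ref{thm:main}, because mixtures can succeed where chaining fails.

\begin{prop}
\label{prop:hilbert}
Let $\cX$ and $\cF$ be the unit ball of $\ell_2$, with $f(x)=\ip fx$. Then $P_n\le\sqrt{3n}$, while $\Gamma_n\ge c_0\sqrt{n\ln n}$ for large $n$.
\end{prop}
\begin{proof}
As in \cite{CG17}, let the prior be the isonormal Gaussian process, and let the posterior be its shift by $f$. The mean is $f$, the divergence is at most $1/2$, and $\E_\rho V_n\le2n$.

For the second claim, put $L=\lfloor\frac12\log_4n\rfloor$, $d_k=4^{L+2-k}$ and $r_k^2=n/(8Ld_k)$ for $1\le k\le L$. Draw a uniform flag $\RR^{d_1}=E_1\supset\dots\supset E_L$ with $\dim E_k=d_k$, and a uniform unit vector $f\in E_L$. Fix the signs. In epoch $k$, present each vector of an orthonormal basis determined by $E_k$ exactly $\lfloor n/(Ld_k)\rfloor$ times. Given $E_1,\dots,E_k$, the vector $f$ is uniform on the sphere of $E_k$.

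For a fixed strategy $h$, averaging its outputs over the repetitions in epoch $k$ gives a point of $E_k$. If $|h-f|\le r_k$ on the path, this point is within $1/2$ of $f$. That confines $f$ to a spherical cap of measure at most $e^{-3d_k/8}$. Since $\sum_ke^{-d_k/8}<1$, Markov's inequality gives a realization on which $\mu\{|h-f|\le r_k\}\le e^{-d_k/4}$ for all $k$. If $r_0\le r_1/2$, the intervals $(r_k/2,r_k]$ together contribute at least $\frac14\sqrt{nL/8}$ to the integral. Otherwise $r_0\sqrt n$ exceeds this for large $n$.
\end{proof}

Livni and Moran \cite{LM20} found a different limitation of PAC-Bayes, for distribution-free priors and threshold classifiers. Thresholds fail even the uniform martingale law of large numbers. Our class concentrates at the best possible rate, and our priors may use arbitrary adaptive strategies. We do not know whether a gap occurs for a familiar class, such as the one defining the operator norm.

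\subsubsection{Proof Overview}

We need a class on which a surrogate noise has a much larger supremum than any true noise. Its functions will be sums over $L\asymp\ln n$ scales. The surrogate correlates with all $L$ scales at all times, whereas a true martingale can exploit only a bounded number of them, on average over time.

Once the expected supremum is controlled, concentration follows from a pathwise inequality of Rakhlin and Sridharan \cite{RS17}. This inequality does not approximate the members of $\cF$, and so it escapes Theorem \ref{thm:main}(b).

\begin{lem}[\cite{RS17}]
\label{lem:path}
Suppose that all $f\in\cF$ are bounded by $\alpha$. For each $n$ there is a strategy $a$ with $|a_t|\le\alpha$ such that, on every path and for all $t\le n$,
\[
\sup_{f\in\cF}|M_t(f)|\le R_n(\cF)+M_t(a).
\]
\end{lem}
\begin{proof}
Given the first $t$ steps, let $\Psi_t$ be the supremum of the conditional expectation of $\sup_f|M_n(f)|$ over all rules for the remaining contexts. Then $\Psi_0=R_n$, and $\Psi_t\ge\sup_f|M_t(f)|$ by Jensen's inequality. Let $\Psi_t^\pm$ be the values for $\eps_t=\pm1$. They differ by at most $2\alpha$, and their average is at most $\Psi_{t-1}$. So $a_t=(\Psi_t^+-\Psi_t^-)/2$ satisfies $\Psi_t\le\Psi_{t-1}+\eps_ta_t$.
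\end{proof}

\subsubsection{Coupling the Scales}

The main idea is to tie fine scales to coarse ones by encryption. Time is divided into stages. In each stage, the signs at the fine scales are multiplied by a codeword of a secret key. At the end of the stage, all the coarse signs are published, encrypted under that key.

If a function correlates well with the true noise at the fine scales, then list decoding nearly identifies its key. Its later coarse signs become predictable, and contribute nothing more in expectation. A strategy, however, never observes the surrogate noise, so it has nothing to decode. For \eqref{eq:mgf}, the ciphertext is almost as good as an independent random string.

Each use of this device doubles the number of scales, and the losses are summable over repeated uses.

\section{Proof of Theorem \ref{thm:main}}

We first prove Theorem \ref{thm:dual} and \eqref{eq:sandwich}, and then construct $\cF^\star$. We use the variational formula of Donsker and Varadhan \cite{DV76},
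\begin{equation}
\label{eq:dv}
\ln\E_\pi e^{g}=\sup_\rho\big\{\E_\rho g-\KL(\rho\|\pi)\big\}.
\end{equation}

\subsection{What Mixtures Can Certify}

The minimax step below is in the spirit of the description of subgaussian e-variables in \cite{LRR25}.

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Fix a prior $\pi$, a surrogate noise $y$ and a number $B>0$. With $\lambda_k=2^k/B$, put
\[
\Xi=\sum_{k\ge0}\sum_\pm2^{-k-2}\,\E_\pi\exp\Big(\pm\lambda_k\ip hy-\tfrac12\lambda_k^2|h|^2\Big),
\]
so that $\E\Xi\le2$. Suppose $\mathrm{cost}(f,\rho)\le B$, and choose $k$ with $2^k\le1+\KL(\rho\|\pi)<2^{k+1}$. Then $\E_\rho V_n\le2^{-k}B^2$, and \eqref{eq:dv} gives
\begin{equation}
\label{eq:cert}
|\ip fy|\le B+\frac{\lambda_k}2\E_\rho V_n+\frac{\KL(\rho\|\pi)+(k+2)\ln2+\ln\Xi}{\lambda_k}\le\big(4.9+\ln(1+\Xi)\big)B .
\end{equation}
Since $\E\ln(1+\Xi)\le\ln3$, this proves $S_n\le6P_n$.

For the converse, suppose there are finitely many paths, and assume $S=S_n>0$, since otherwise every $f$ vanishes. Let $\Omega$ be the compact set of pairs (path, $y$) with $y\in[-1,1]^n$ and $\sup_f|\ip fy|\ge2S$. If $\Omega$ is empty, the zero strategy has cost at most $2S$. Otherwise, every law on $\Omega$ violates \eqref{eq:mgf} for some $h$. By weak compactness, finitely many $h$ suffice. The minimax theorem then gives a finitely supported $\pi$ with
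\[
\psi(y):=\ln\E_\pi\exp\Big(\ip hy-\tfrac12|h|^2\Big)\ge\ln2\qquad\text{on }\Omega .
\]
Now put $\lambda_k=2^k/(4S)$. Let the prior $\pi'$ output zero with probability $1/2$, and $h/\lambda_k$ with $h\sim\pi$ with probability $2^{-k-2}$, for $k\ge0$.

Fix a path and $f$. If $\|f\|_1\le2S$, use the point mass at zero. Otherwise Slater's condition holds for minimizing the convex function $\psi$ on the cube subject to $\ip fy\ge2S$. So there is $\lambda\ge0$ with $\psi(y)+\lambda(2S-\ip fy)\ge\ln2$ on the whole cube. Insert \eqref{eq:dv}, and exchange the minimum over $y$ with the maximum over $\rho$. This gives a $\rho$ with
\[
\|\E_\rho h-\lambda f\|_1+\tfrac12\E_\rho V_n+\KL(\rho\|\pi)+\ln2\le2S\lambda .
\]
In particular, $\lambda_k\le\lambda<2\lambda_k$ for some $k\ge0$. Let $\rho'$ output $h/\lambda_k$ with $h\sim\rho$ with probability $\lambda_k/\lambda$, and zero otherwise. Then
\[
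\|f-\E_{\rho'}h\|_1\le2S,\qquad \E_{\rho'}V_n\le16S^22^{-k},\qquad 1+\KL(\rho'\|\pi')\le1+2^k+(k+2)\ln2\le4\cdot2^k .
\]
So its cost is at most $10S$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sandwich}]
The lower bound is $R_n\le S_n\le6P_n$. For the upper bound, assume $R=R_n>0$. Put $J=\lceil\log_2n\rceil$, $\gamma_j=2^j/R$ and $\phi_j(e)=\min(\gamma_je^2,|e|)$. For $0\le j\le J$ and a string $\sigma^j\in\{\pm1\}^n$, let $a^j$ be the strategy of Lemma \ref{lem:path}, fed $\sigma^j$ in place of the true signs. Put $a^{-1}=0$.

Given the contexts and $f$, draw the strings independently, each one sequentially. With $e_t=f(x_t)-a^j_t$, give $\sigma^j_t$ the conditional mean $\gamma_je_t$, clipped to $[-1,1]$. Lemma \ref{lem:path} gives $\sum_t\sigma_t^je_t\le R$, and hence
\begin{equation}
\label{eq:huber}
\E\sum_t\phi_j\big(f(x_t)-a_t^j\big)\le R .
\end{equation}
This also holds for $j=-1$, because $|f|^2\le2R^2$ by Khintchine's inequality. A sign of mean $\theta$ has divergence at most $\theta^2$ from a fair sign. So by \eqref{eq:huber}, $\sigma^j$ has divergence at most $\gamma_jR=2^j$ from uniform.

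Let $\Delta^j=a^j-a^{j-1}$ and $\bar\Delta^j_t=\Delta^j_t\ind\{|\Delta^j_t|\le1/\gamma_j\}$. Since $\phi_j(e-e')\le4\phi_j(e)+8\phi_{j-1}(e')$, we get from \eqref{eq:huber}
\[
\E|\bar\Delta^j|^2\le12R^22^{-j},\qquad\E\|\Delta^j-\bar\Delta^j\|_1\le12R,\qquad\E\|f-a^J\|_1\le R+n/\gamma_J\le2R .
\]
We now randomize the telescoping sum, as in \cite{RG15}. Output $2^{j+1}\bar\Delta^j$ with probability $2^{-j-1}$ for $0\le j\le J$, and zero otherwise. Uniform strings define the prior, and the strings above define the posterior. Then
\[
\KL(\rho\|\pi)\le J+1,\qquad\E_\rho V_n\le24(J+1)R^2,\qquad\|f-\E_\rho h\|_1\le(12J+14)R .\qedhere
\]
\end{proof}

\subsection{The Recursive Construction}

A \emph{scheme} has slots $i=1,\dots,m$, and scales $j=1,\dots,L$ with sizes $d_1<\dots<d_L$. A pair $(i,j)$ is a \emph{block}. The scheme specifies a random sequence of messages $U=(U_1,\dots,U_m)$, taking finitely many values, and sign vectors $c_{ij}(U)\in\{\pm1\}^{d_j}$. We think of $U_i$ as published just after slot $i$. Values of $U$ with positive probability are \emph{admissible}, and $c$ denotes the concatenation of all the $c_{ij}$.

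We define a scheme for each level $s\ge0$ and each \emph{base size} $d=d_1$ that is a power of two. Its parameters are
\[
L=2^s,\qquad m=m_s=2^{s(s+1)/2},\qquad b=b_s=mL\ \text{ blocks},\qquad d_L=q_sd .
\]
At level $0$, the message $U_1=c_{11}$ is uniform on $\{\pm1\}^d$, and $q_0=1$.

At level $s\ge1$, put
\[
N=b\,q_{s-1}d,\qquad\ell=(2L^2+1)N,\qquad d'=64\,b^4L^2N .
\]
Divide the slots into $L$ consecutive \emph{stages} of $m_{s-1}$ slots each. For each stage $a$, draw the following objects, all independently:
\begin{itemize}
\item a \emph{coarse copy} $B_a$ of the level-$(s-1)$ scheme with base size $d$;
\item a \emph{fine copy} $A_a$ of the level-$(s-1)$ scheme with base size $d'$;
\item a uniform \emph{key} $K_a\in\FF_2^\ell$ and a uniform matrix $\Phi_a\in\FF_2^{N\times\ell}$.
\end{itemize}
In stage $a$, the two copies run in parallel. The coarse copy occupies the first $L/2$ scales, and the fine copy occupies the rest.

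For each fine scale $j$, fix a code $G_j:\FF_2^\ell\to\{\pm1\}^{d_j}$ with
\begin{equation}
\label{eq:code}
\ip{G_j(K)}{G_j(K')}\le d_j/(2b^2)\qquad\text{whenever }K\ne K' .
\end{equation}
Such a code exists: for a random code, each of the fewer than $4^\ell$ pairs fails with probability at most $e^{-d_j/(8b^4)}\le e^{-2\ell}$, by Hoeffding's inequality.

\paragraph{Signs.} A coarse block of stage $a$ keeps its signs from $B_a$. A fine block, with signs $c^A_{ij}$ in $A_a$, receives the coordinatewise product $c_{ij}=c^A_{ij}\odot G_j(K_a)$.

\paragraph{Messages.} Let $X\in\FF_2^N$ list the coarse signs of all stages, padded with zeros. Each slot of stage $a$ publishes the corresponding messages of $A_a$ and $B_a$. The last slot of the stage also publishes the \emph{ciphertext}
\[
Z_a=(\Phi_a,\ \Phi_aK_a+X).
\]
The last slot of the whole scheme also publishes all the keys, so $c$ is a function of $U$.

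\medskip
We have $q_s=64b^5L^2q_{s-1}^2$, so $\ln q_s\le2\ln q_{s-1}+Cs^2$. All sizes are powers of two, and consecutive sizes have ratio at least $4$. Therefore
\begin{equation}
\label{eq:sizes}
\ln q_s\le C2^s,\qquad\sum_jd_j^{-1/2}\le2d^{-1/2},\qquad\sum_jd_j^{1/2}\le2d_L^{1/2}.
\end{equation}

\subsection{The Signs Are Subgaussian}

A \emph{guess} is a family $w=(w_{ij})$ in which $w_{ij}\in\RR^{d_j}$ is a function of $U_1,\dots,U_{i-1}$.

\begin{lem}
\label{lem:guess}
If $d\ge b_s$, then every guess for the level-$s$ scheme satisfies $\E\exp(\ip wc-2|w|^2)\le2$.
\end{lem}

To prove this, we first show that a key and its ciphertext are nearly independent. This is a form of the extractor property of the inner product \cite{CG88}.

\begin{lem}
\label{lem:cipher}
Let $k,N\ge1$ be integers, $\ell=(2k+1)N$ and $r=1+1/k$. Let $K\in\FF_2^\ell$ and $\Phi\in\FF_2^{N\times\ell}$ be independent and uniform, and fix $X\in\FF_2^N$. For nonnegative $F$ and $F'$,
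\[
\E\big[F(K)\,F'(\Phi,\Phi K+X)\big]\le(1+2^{-N})\,\|F\|_r\|F'\|_r ,
\]
where the norms use the uniform probability measures.
\end{lem}
\begin{proof}
The left side equals $\E F\,\E F'+\E[F'\cdot\mathcal TF]$, with expectations under uniform measures, where
\[
\mathcal TF(\Phi,v)=\E_K\Big[F(K)\big(2^N\ind\{v=\Phi K+X\}-1\big)\Big]=\sum_{0\ne\chi\in\FF_2^N}(-1)^{\chi\cdot(v+X)}\widehat F(\Phi^\top\chi).
\]
Here $\widehat F$ is the Fourier--Walsh transform. The first expression gives $\|\mathcal T\|_{1\to\infty}\le2^N$. For $\chi\ne0$, the vector $\Phi^\top\chi$ is uniform. So Parseval's identity gives $\|\mathcal TF\|_2^2=(2^N-1)2^{-\ell}\|F\|_2^2$, and $\|\mathcal T\|_{2\to2}\le2^{-kN}$. Riesz--Thorin interpolation, with weight $2/(k+1)$ on the second bound, yields $\|\mathcal T\|_{r\to k+1}\le2^{-N}$. H\"older's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:guess}]
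Let $\kappa_s=\frac12\prod_{i=1}^s(1+4^{-i})^{2^i}\le e/2$. We show by induction that, for every base size $d$,
\begin{equation}
\label{eq:ind}
\E\exp\big(\ip wc-\kappa_s|w|^2\big)\le(1+2^{-d})^{b_s-1}.
\end{equation}
This implies the lemma. At level $0$ it is Hoeffding's lemma.

At level $s\ge1$, let $Y$ be the exponential in \eqref{eq:ind}, viewed as a function of the copies, keys and ciphertexts. Let $\E_a$ denote expectation when $Z_1,\dots,Z_a$ are replaced by uniform pairs, independent of everything else. Put $r=1+L^{-2}$.

Under $\E_{a-1}$, condition on all copies, and on all keys and ciphertexts other than $K_a$ and $Z_a$. The guesses for the fine blocks of stage $a$ are made before $Z_a$ is published, so their factor in $Y$ is a function of $K_a$ alone. No guess sees a key, so the remaining factor is a function of $Z_a$ alone. Lemma \ref{lem:cipher} and Jensen's inequality give, for each $\gamma>0$,
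\[
\E_{a-1}Y^\gamma\le(1+2^{-d})\big(\E_aY^{\gamma r}\big)^{1/r}.
\]
Iterating this $L$ times,
\begin{equation}
\label{eq:hybrid}
\E Y\le(1+2^{-d})^L\max\big(1,\E_LY^{r^L}\big).
\end{equation}
Since $\kappa_s=r^L\kappa_{s-1}$, we have $Y^{r^L}=\exp(\ip{w'}c-\kappa_{s-1}|w'|^2)$ with $w'=r^Lw$.

Under $\E_L$, condition on the keys and ciphertexts, and absorb the codewords into $w'$. There remain $2L$ independent copies, although the guess for one may use earlier messages of the others. For a single copy, given its past guesses and messages, let $\Psi$ be the supremum over future guesses of the conditional expectation of its own exponential factor. Initially $\Psi\le(1+2^{-d})^{b_{s-1}-1}$, by induction. Whatever guess is made next, $\Psi$ does not increase in conditional mean.

Given the joint past, the next messages of the copies are independent, and each has a law depending only on its own past. So the product of the $2L$ processes $\Psi$ is a supermartingale, and it ends at $Y^{r^L}$. With \eqref{eq:hybrid}, the total exponent of $1+2^{-d}$ is at most $L+2L(b_{s-1}-1)\le b_s-1$.
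\end{proof}

\subsection{True Martingales Exploit Few Scales}

We now allow the messages to be chosen adversarially. A \emph{play} of a scheme lives on a finite probability space with a filtration $(\cG_t)_{0\le t\le n}$. It consists of:
\begin{itemize}
\item an admissible $U$ with an arbitrary law, and a real martingale difference sequence $\xi_t$;
\item a predictable nondecreasing slot $i_t$, such that $(U_1,\dots,U_{i_t-1})$ is $\cG_{t-1}$-measurable;
\item predictable vectors $z_{t,ij}\in\RR^{d_j}$ that vanish for $i>i_t$ and satisfy $\sum_i\|z_{t,ij}\|_1\le1$ for each $j$.
\end{itemize}
Its \emph{energy} is $T=\E\sum_t\xi_t^2$. Its \emph{gain} is
\[
\E\sum_t\xi_tg_t,\qquad\text{where}\quad g_t=\sum_{i,j}d_j^{-1/2}\ip{z_{t,ij}}{c_{ij}(U)} .
\]
Treating the scales separately would bound the gain by $L\sqrt{mT}$. The key result removes the factor $L$.

\begin{lem}
\label{lem:play}
For every level and base size, every play has gain at most $C\sqrt{mT}$.
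\end{lem}

We need a bound on the effect of revealing a random variable in advance. Estimates of this type are classical in the enlargement of filtrations \cite{Y85}. Write $H$ for Shannon entropy in nats.

\begin{lem}
\label{lem:advice}
Let $W$ be a random variable, $\cG'_t=\cG_t\vee\sigma(W)$ and $\xi'_t=\xi_t-\E[\xi_t\mid\cG'_{t-1}]$. Then $\xi'$ is a martingale difference sequence for $\cG'$, and $\E[(\xi_t')^2\mid\cG_{t-1}]\le\E[\xi_t^2\mid\cG_{t-1}]$. For any random variables with $|g_t|\le\alpha$,
\[
\E\sum_t\xi_tg_t\le\E\sum_t\xi'_tg_t+\alpha\sqrt{2H(W)\,T}.
\]
\end{lem}
\begin{proof}
Only the last claim needs proof. Let $p_t$ be the conditional law of $W$ given $\cG_t$. Then
\[
\E|\xi_t-\xi'_t|=\E\sum_w\Big|\E\big[\xi_t\,(p_t(w)-p_{t-1}(w))\mid\cG_{t-1}\big]\Big|\le\E\big[|\xi_t|\,\|p_t-p_{t-1}\|_1\big].
\]
By Pinsker's inequality and the chain rule, $\sum_t\E\|p_t-p_{t-1}\|_1^2\le2\sum_t\E\,\KL(p_t\|p_{t-1})\le2H(W)$. Now apply Cauchy--Schwarz.
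\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:play}]
Let $D_s$ be the least constant such that all plays at level $s$, for all base sizes, have gain at most $D_s\sqrt T$. At level $0$, the gain is at most $\E|\sum_t\xi_tz_{t,11}|\le\sqrt T$, so $D_0\le1$. Now take a play at level $s\ge1$, and let $a_t$ be the stage containing $i_t$.

\emph{Step 1: list decoding.} For a fine block $(i,j)$ of stage $a$, put $\zeta_{ij}=\sum_t\xi_tz_{t,ij}\ind\{a_t=a\}$. Say that this block \emph{lists} a key $K$ if
\[
d_j^{-1/2}\ip{\zeta_{ij}}{c^A_{ij}\odot G_j(K)}>|\zeta_{ij}|/b .
\]
Suppose it lists $p\ge1$ keys. Summing the corresponding unit vectors and using \eqref{eq:code} gives $p/b<\sqrt{p+p^2/(2b^2)}$, so $p<2b^2$. This is the usual proof of the Johnson bound.

Let $\mathcal L_a$ be the set of keys listed by the fine blocks of stage $a$, in lexicographic order. There are $b/(2L)$ such blocks, so $|\mathcal L_a|\le b^3/L$. On the event $\{a_t>a\}$, the list $\mathcal L_a$ is known at time $t-1$, since all messages of $A_a$ are known by then.

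Let $a^*$ be the first stage with $K_a\in\mathcal L_a$, or $L+1$ if there is none. Let $W$ record $a^*$ and, if $a^*\le L$, the position of $K_{a^*}$ in its list. Then $W$ takes at most $2b^3$ values.

\emph{Step 2: fine blocks before $a^*$.} Split $g_t=g_t^{(1)}+g_t^{(2)}+g_t^{(3)}$ as follows. The term $g_t^{(1)}$ comes from the fine blocks of stage $a_t$ if $a_t<a^*$, and is zero otherwise. The term $g_t^{(2)}$ comes from all coarse blocks, and $g_t^{(3)}$ from the remaining fine blocks.

Before stage $a^*$, the true key is not listed. Orthogonality of martingale differences gives $\sum_{i,j}\E|\zeta_{ij}|^2\le LT$. Hence
\[
\E\sum_t\xi_tg_t^{(1)}\le\frac1b\sum_{i,j}\E|\zeta_{ij}|\le\frac{\sqrt{bLT}}b\le\sqrt T .
\]

\emph{Step 3: coarse blocks.} Apply Lemma \ref{lem:advice} to $W$ and $g^{(2)}+g^{(3)}$. By \eqref{eq:sizes}, replacing $\xi$ by $\xi'$ costs at most $\sqrt{8T\ln(2b^3)}$. In the enlarged filtration, $a^*$ is known at time zero. Put
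\[
T_a=\E\Big[\sum_t(\xi'_t)^2\ind\{a_t=a\}\ \Big|\ a^*\Big],\qquad\text{so that}\quad\E\sum_{a=1}^LT_a\le T .
\]
The coarse signs of stages before $a_t$ are predictable. If $a_t>a^*$, then $W$ and $\mathcal L_{a^*}$ determine $K_{a^*}$, and then $Z_{a^*}$ determines $X$. In that case all coarse signs are predictable.

Predictable terms have zero gain. Conditionally on $a^*$, what remains is one play of $B_a$ for each stage $a\le a^*$. It uses the differences $\xi'_t\ind\{a_t=a\}$, the vectors $z_{t,ij}\ind\{a_t=a\}$, and the slot $i_t$ clipped to stage $a$. Therefore
\[
\E\sum_t\xi'_tg_t^{(2)}\le D_{s-1}\,\E\sum_{a\le a^*}\sqrt{T_a},
\]
where sums over $a$ are restricted to $1\le a\le L$.

\emph{Step 4: the other fine blocks.} For $g^{(3)}$ only, apply Lemma \ref{lem:advice} again, now revealing all $L$ keys. Since $|g_t^{(3)}|\le2/\sqrt{d'}$, this costs at most $\sqrt{8L\ell T/d'}\le\sqrt T$. The fine signs of stages before $a_t$ are now predictable, and the codewords can be absorbed into the vectors $z_{t,ij}$. Conditionally on $a^*$, what remains is one play of $A_a$ for each stage $a\ge a^*$, with energy at most $T_a$. Therefore
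\[
\E\sum_t\xi'_tg_t^{(3)}\le\sqrt T+D_{s-1}\,\E\sum_{a\ge a^*}\sqrt{T_a}.
\]

\emph{Step 5: the recursion.} Only stage $a^*$ appears in both sums. By Cauchy--Schwarz, the two sums total at most $\sqrt{(L+3)\sum_aT_a}$. Collecting terms and using Jensen's inequality,
\[
D_s\le\sqrt{L+3}\;D_{s-1}+2+\sqrt{8\ln(2b^3)}.
\]
Since $m_s=Lm_{s-1}$ and $\ln b\le Cs^2$, this gives
\[
\frac{D_s}{\sqrt{m_s}}\le\sqrt{1+3\cdot2^{-s}}\;\frac{D_{s-1}}{\sqrt{m_{s-1}}}+\frac{Cs}{\sqrt{m_s}} .
\]
The product of the multiplicative factors converges, and so does the sum of the additive terms. Hence $D_s\le C\sqrt{m_s}$.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:main}}

For $s\ge1$, take the level-$s$ scheme with base size $d=b$. A level-$s$ context is a tuple $x=(v,z_1,\dots,z_L)$. Here $v$ is a prefix of an admissible sequence, of length $i-1$ for some $1\le i\le m$, and each $z_j$ is a signed coordinate vector in $\RR^{d_j}$. For admissible $u$, define
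\[
f_u(x)=\ind\{u\text{ extends }v\}\sum_jd_j^{-1/2}\ip{z_j}{c_{ij}(u)} .
\]
Let $\cX$ be the disjoint union of the contexts of all levels, and set $f_u=0$ on the other levels. Put
\[
\cF_s=\{f_u:u\text{ admissible at level }s\},\qquad\cF^\star=\bigcup_{s\ge1}m_s^{-1/2}\cF_s .
\]
By \eqref{eq:sizes}, the functions in $m_s^{-1/2}\cF_s$ are bounded by $2/\sqrt{b_sm_s}\le2^{-s/2}$.

Contexts can be presented in any order, and their prefixes can contradict one another. The last lemma reduces this general situation to a play.

\begin{lem}
\label{lem:gate}
$R_n(\cF_s)\le C\sqrt{m_sn}$ for all $s$ and $n$.
\end{lem}
\begin{proof}
Fix a rule for the contexts, and let $\cG_t=\sigma(\eps_1,\dots,\eps_t)$. Contexts of other levels contribute nothing, and we omit them from all sums. Write $x_t=(v_t,z_{t,1},\dots,z_{t,L})$. Let $U$ and $\varsigma\in\{\pm1\}$ be functions of the signs with $\varsigma M_n(f_U)=\max_u|M_n(f_u)|$. For each prefix $v$ of length less than $m$, put
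\[
p_t(v)=\Pr(U\text{ extends }v\mid\cG_t),\qquad\tau_v=\min\{t\le n:p_t(v)\ge b^{-2}\},
\]
with $\min\emptyset=\infty$. Call time $t$ \emph{early} if $t\le\tau_{v_t}$, and \emph{late} otherwise.

For the early times, let $\zeta_{vj}=\sum_{t\le\tau_v\wedge n}\eps_tz_{t,j}\ind\{v_t=v\}$. Their contribution to $\E[\varsigma M_n(f_U)]$ is at most
\[
\sum_{v,j}\E\big[|\zeta_{vj}|\,\ind\{U\text{ extends }v\}\big]=\sum_{v,j}\E\big[|\zeta_{vj}|\,p_{\tau_v\wedge n}(v)\,\ind\{\tau_v>0\}\big].
\]
One fair sign can at most double $p_t(v)$, so $p_{\tau_v\wedge n}(v)\le2b^{-2}$ when $\tau_v>0$. Also $\sum_vp_0(v)=m$. Hence
\[
\sum_{v,j}\E\big[p_{\tau_v\wedge n}(v)^2\,\ind\{\tau_v>0\}\big]\le2b^{-2}Lm=2/b,\qquad\text{while}\qquad\sum_{v,j}\E|\zeta_{vj}|^2\le Ln .
\]
By Cauchy--Schwarz, the early times contribute at most $\sqrt{2n}$.

For the late times, order the prefixes of each length by $\tau_v$, breaking ties in a fixed way. Let $W_i$ be the rank of $U_{<i}=(U_1,\dots,U_{i-1})$. This prefix has $p_n=1$, so its time $\tau$ is finite. By the maximal inequality for nonnegative martingales,
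\[
\E W_i\le\sum_{v\text{ of length }i-1}\Pr(\tau_v\le n)\le b^2 .
\]
A positive integer variable with mean at most $b^2$ has entropy at most $\ln(eb^2)$. Since $|f_u|\le2/\sqrt b$, revealing $(\varsigma,W_1,\dots,W_m)$ by Lemma \ref{lem:advice} costs at most $C\sqrt{mn}$.

In the enlarged filtration, both $i_t=\max\{i\le m:\tau_{U_{<i}}\le t-1\}$ and $U_{<i_t}$ are predictable. The times $\tau_v$ do not decrease when a prefix is extended. So $t$ is late and $U$ extends $v_t$ exactly when $v_t$ is a prefix of $U_{<i_t}$, which is a predictable event. After absorbing $\varsigma$ into the vectors $z_{t,j}$, the late times therefore form a play of energy at most $n$. Lemma \ref{lem:play} bounds its gain by $C\sqrt{mn}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have already proved \eqref{eq:sandwich}.

\emph{Part (a).} Apply Lemma \ref{lem:path} to each class $m_s^{-1/2}\cF_s$, with $\alpha=2^{-s/2}$. Lemma \ref{lem:gate} and the maximal Azuma--Hoeffding inequality give, for any predictable contexts and any $\theta\ge1$,
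\[
\Pr\Big(\max_{t\le n}\sup_{f\in\cF^\star}|M_t(f)|>C\sqrt n+\sqrt{2n\theta}\Big)\le\sum_{s\ge1}e^{-2^s\theta}\le e^{-\theta}.
\]
Integrating over $\theta$ gives $R_n(\cF^\star)\le C\sqrt n$. A union bound over $n=2^k$ for $k\ge1$, with $\theta=\ln(ek(k+1)/\delta)$, gives the time-uniform inequality.

\emph{Part (b).} For large $n$, take the largest level $s$ with $m2^Ld_L\le n$. By \eqref{eq:sizes}, $\ln(m2^Ld_L)\le C2^s$ at every level, so $L\ge c_0\ln n$. Let $n'$ be the largest multiple of $2^Ld_L$ with $mn'\le n$. Then $mn'\ge n/2$.

Draw $U$ from the law of the scheme, and draw fair signs $\eps_t$ independently of it. Assign $n'$ consecutive steps to each slot $i$, and use the prefix $U_{<i}$ in all of them. Within a slot, cycle through all pairs $(\sigma,p)\in\{\pm1\}^L\times\{1,\dots,d_L\}$. At the pair $(\sigma,p)$, let $z_{t,j}$ be $\sigma_j$ times the coordinate vector with index $p$ modulo $d_j$. Within each slot we then have
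\begin{equation}
\label{eq:orth}
\sum_tz_{t,j}z_{t,j}^\top=\frac{n'}{d_j}I,\qquad\sum_tz_{t,j}z_{t,j'}^\top=0\quad(j\ne j').
\end{equation}
For $t$ in slot $i$, define
\[
y_t=\frac12\sum_j\sqrt{d_j/n'}\;\ip{z_{t,j}}{c_{ij}(U)} .
\]
On any leftover steps, use a fixed context and $y_t=0$. By \eqref{eq:sizes}, $|y_t|\le1$.

Let $h$ be any strategy, and condition on the signs. Then $\ip hy=\ip wc$, where
\[
w_{ij}=\frac12\sqrt{d_j/n'}\sum_{t\text{ in slot }i}h_tz_{t,j}.
\]
The contexts up to the end of slot $i$ depend only on $U_{<i}$, so $w$ is a guess. By \eqref{eq:orth} and Bessel's inequality, $|w|^2\le|h|^2/4$. Lemma \ref{lem:guess} now gives \eqref{eq:mgf}, so $y$ is a surrogate noise.

On the other hand, \eqref{eq:orth} shows that $f=m^{-1/2}f_U\in\cF^\star$ always satisfies
\[
\ip fy=\frac L2\sqrt{mn'}\ge L\sqrt{n/8}.
\]
Theorem \ref{thm:dual} therefore gives $P_n(\cF^\star)\ge S_n(\cF^\star)/6\ge c_0\sqrt n\ln n$.

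Finally, fix any prior, and apply \eqref{eq:cert} with $B=\frac17L\sqrt{n/8}$. With probability at least $1/2$ we have $\Xi\le4$. Since $4.9+\ln5<7$, on that event every posterior has cost greater than $B$ for this $f$.
\end{proof}

\end{document}
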